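# WEAK CONVERGENCE OF BREGMAN MONOTONE METHODS AND PROPERTY (M) IN SEPARABLE REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We consider methods of smooth convex minimization whose iterates depend continuously on the objective and are monotone for the Bregman distance of an everywhere finite, Fréchet differentiable Legendre function. We first prove that a separable reflexive Banach space admits such a method that always converges weakly to a minimizer if and only if it has an equivalent norm with Kalton's property (M). We then prove that a separable superreflexive space satisfies this condition exactly when, in some equivalent uniformly convex and uniformly smooth norm, the Matsushita–Takahashi iteration converges weakly for all relatively nonexpansive mappings with a fixed point. As an application, no such method and no such norm exist on $L^p[0,1]$, $1<p<\infty$, $p\ne2$.

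## 1. Introduction

Let $E$ be a real reflexive Banach space. Convex minimization problems and monotone variational inequalities in $E$ lead to inclusions

$$0\in Au, \tag{1.1}$$

where $A$ is maximal monotone. When $E$ is a Hilbert space and (1.1) is solvable, Rockafellar [23] showed that the proximal point iterates $x_{n+1}=(I+r_nA)^{-1}x_n$, with $\inf r_n>0$, converge weakly to a solution.

In a uniformly convex and uniformly smooth space, Matsushita and Takahashi [18] studied the iteration

$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big),\qquad \alpha_n\in[0,1],\quad \liminf_{n\to\infty}\alpha_n(1-\alpha_n)>0. \tag{1.2}$$

Here $J$ is the duality mapping, $\Pi_C$ is the generalized projection onto a closed convex set $C\ni x_0$, and $T:C\to C$ is relatively nonexpansive with a fixed point. They obtained weak convergence when $J$ is weakly sequentially continuous. Kamimura, Kohsaka, and Takahashi [14] extended Rockafellar's theorem under the same hypothesis. This hypothesis fails in $L^p[0,1]$ for $p\ne2$ [19].

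One may try to overcome the difficulty by changing the norm, by using a general Bregman distance $D$, or by changing the scheme. The feature one wishes to keep, on which the proofs in [18] rest, is

$$D(z,x_{n+1})\le D(z,x_n)\quad\text{for every solution }z. \tag{1.3}$$

Bauschke, Borwein, and Combettes [3] developed the general theory of such methods. There, and in later work [5, 21], weak convergence is derived from an additional sufficient condition that rules out two weak cluster points.

Our aim is to find the spaces in which *some* choice of distance and scheme succeeds. We allow every everywhere finite, Fréchet differentiable Legendre function. We allow every method satisfying (1.3) whose individual iterates depend continuously on the problem. Among separable reflexive spaces, success is possible exactly in those that can be renormed to have property (M), which Kalton [11] introduced to study $M$-ideals of compact operators. In these spaces, a Bregman proximal point algorithm converges weakly for every solvable problem (1.1) (Theorem 3.7). In the superreflexive ones, (1.2) itself converges weakly after renorming (Theorem 3.8).

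The rotating cones used below are suggested by Hundal's Hilbert space example [9]. We also need an embedding theorem, whose closest predecessors are those of Kalton and Werner [13] and Haydon, Odell, and Schlumprecht [8]. Its proof uses the blocking technique of Johnson and Zippin [10]. The iterated norms in Lemma 3.5 adapt constructions of Kalton [11, 12]; see also [1].

## 2. Preliminaries

Throughout, $E$ and $X$ are infinite-dimensional separable reflexive real Banach spaces, and $B$ is the closed unit ball of the space at hand. A minimum is *strong* if every minimizing sequence converges to the minimizer in norm.

A *kernel* is a strictly convex, Fréchet differentiable function $f:E\to\mathbb R$ for which $\Omega=\nabla f(E)$ is open. These are the everywhere finite, Fréchet differentiable Legendre functions of [2]. The set $\Omega$ is the interior of the domain of the conjugate $f^*$, and $\nabla f^*=(\nabla f)^{-1}$ is norm-to-weak continuous on $\Omega$. The Bregman distance is

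$$D(z,x)=D_f(z,x)=f(z)-f(x)-\langle z-x,\nabla f(x)\rangle=f(z)+f^*(\nabla f(x))-\langle z,\nabla f(x)\rangle, \tag{2.1}$$

and it satisfies

$$D(z,x)=D(z,x')+D(x',x)+\langle x'-z,\nabla f(x)-\nabla f(x')\rangle. \tag{2.2}$$

The resolvent of $A$ is $J_r=(\nabla f+rA)^{-1}\nabla f$.

Let $\mathcal F$ be the set of convex $C^\infty$ functions $\varphi:E\to\mathbb R$ that attain their minimum and for which $\varphi$ and $\nabla\varphi$ are $1$-Lipschitz. Give $\mathcal F$ the metric $|\varphi(0)-\chi(0)|+\sup_x\|\nabla\varphi(x)-\nabla\chi(x)\|$. A *method* assigns to each $x_0\in E$ and $\varphi\in\mathcal F$ a sequence $\{x_n(\varphi)\}$ starting at $x_0$. We call it

1. *$f$-monotone* if (1.3) always holds for all minimizers $z$ of $\varphi$;
2. *stable* if, for each fixed $x_0$ and $n$, the map $\varphi\mapsto x_n(\varphi)$ is continuous into the weak topology;
3. *convergent* if $\{x_n(\varphi)\}$ always converges weakly to a minimizer of $\varphi$.

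A method may use all of $\varphi$ and all previous iterates. Stability involves no uniformity in $n$.

A norm has *property (M)* [11] if $\limsup\|x+u_n\|=\limsup\|x'+u_n\|$ whenever $\|x\|=\|x'\|$ and $u_n\rightharpoonup0$. It has *property (L)* [12] if $\limsup\|x+u_n\|=\limsup\|x+v_n\|$ whenever $u_n,v_n\rightharpoonup0$ and $\lim\|u_n\|=\lim\|v_n\|$. Both properties pass to subspaces.

A *null family* $u=(u_\alpha)$ is a bounded family that tends weakly to zero along a given ultrafilter. We write $\lim h(u)$ for the limit of $h(u_\alpha)$, and "for most indices" means on a set in the ultrafilter. The family is *nontrivial* if $\lim\|u\|>0$. The null family $u\oplus v=(u_\alpha+v_\beta)$ carries the product ultrafilter, so that

$$\lim h(u\oplus v)=\lim_\alpha\lim_\beta h(u_\alpha+v_\beta).$$

Bounded sets are weakly metrizable, so (M) extends to null families.

We use the following known results.

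**PROPOSITION 2.1** (Asplund, Šmulian; see [4]). *A proper lower semicontinuous convex function $h$ on a reflexive space is Fréchet differentiable on a dense subset of the interior of its domain. At any such point $x$, the function $h^*-\langle x,\cdot\rangle$ has a strong minimum at $\nabla h(x)$.*

**PROPOSITION 2.2** (Kalton [11]). *If $E$ is separable and reflexive and $E^*$ has (M), then $E$ has (M).*

A space is superreflexive exactly when it has an equivalent norm that is both uniformly convex and uniformly smooth. Every separable reflexive space has an equivalent smooth and strictly convex norm [7]. Let $\gamma_n(Y)$ be the least constant such that all $Y$-valued dyadic martingales satisfy

$$\frac1n\sum_{i=1}^n\mathbb E\|M_i-M_{i-1}\|^2\le\gamma_n(Y)\,\mathbb E\|M_n\|^2. \tag{2.3}$$

Dividing time into blocks and conditioning gives $\gamma_{mn}\le\gamma_n$. Also, $\gamma_n$ depends only on subspaces of dimension at most $2^n$.

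**PROPOSITION 2.3** (James, Pisier; see [20]). *If $Y$ is superreflexive, then $\gamma_n(Y)\to0$. Otherwise $\inf_n\gamma_n(Y)>0$.*

**PROPOSITION 2.4** ([17, Theorem 1.f.1], Day [6], and duality). *Let $\Lambda$ have a $1$-unconditional basis and be $p$-convex and $q$-concave with constants one, where $1<p\le2\le q<\infty$. If the spaces $Z_i$ are uniformly convex and uniformly smooth with common moduli, then $(\sum Z_i)_\Lambda$ is uniformly convex and uniformly smooth.*

If $E$ is uniformly convex and uniformly smooth, then $f=\frac12\|\cdot\|^2$ is a kernel with $\nabla f=J$, and $\Pi_Cx$ minimizes $D(\cdot,x)$ on $C$. A mapping $T:C\to C$, with fixed point set $F(T)$, is *relatively nonexpansive* if $D(z,Tx)\le D(z,x)$ for $z\in F(T)$ and $x\in C$, and if $x_n\rightharpoonup z$ together with $x_n-Tx_n\to0$ implies $z\in F(T)$. The next statement is the part of the proof of [18, Theorem 3.2] that does not use weak continuity of $J$.

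**PROPOSITION 2.5** (Matsushita and Takahashi [18]). *In this setting, if $T$ is relatively nonexpansive and $F(T)\neq\emptyset$, then the sequence (1.2) is bounded, its weak cluster points lie in $F(T)$, and $\{D(z,x_n)\}$ converges for each $z\in F(T)$.*

## 3. Main results

We begin with the consequences of the existence of a convergent method. Let $f$ be a kernel. Subtracting an affine function does not change $D$, so assume $f(0)=0$ and $\nabla f(0)=0$. Then $f^*$ has the strong minimum $0$ at the origin. Choose $R,L,c_0>0$ such that $f^*$ is $L$-Lipschitz on $3RB\subset\Omega$ and

$$Q=\{f^*\le c_0\}\subset RB.$$

Let $g$ be the supremum of the affine functions tangent to $f^*$ at points of $2RB$. Then $g$ is convex, coercive, and $L$-Lipschitz on $E^*$. Moreover, $g=f^*$ on $2RB$ and $\{g\le c_0\}=Q$.

**PROPOSITION 3.1.** *Suppose that there is a stable, convergent, $f$-monotone method. Let $w_1,w_2,\ldots\in E^*$ be linearly independent, and put*

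$$W_0=\{0\},\qquad W_k=\operatorname{span}\{w_1,\dots,w_k\},\qquad \Gamma_k=\{x\in W_{k-1}^\perp:\langle x,w_k\rangle\ge0\}.$$

*Let $x_0\in\Gamma_1$ with $y_0=\nabla f(x_0)\in Q$, let $e\in E^*$, and let $\varepsilon>0$. Then there are $z_k\in\Gamma_k$ such that $\{\langle z_k,e\rangle\}$ converges and*

$$\nabla f(z_k)\in y_0+W_k,\qquad g(y_0)-\varepsilon\le g(\nabla f(z_k))\le g(y_0). \tag{3.1}$$

*Proof.* On $W_{k-1}^\perp$, write $a=\langle x,w_k\rangle$ and $b=\langle x,w_{k+1}\rangle$. Thus $\Gamma_k=\{a\ge0\}$ and $\Gamma_{k+1}=\{a=0,\ b\ge0\}$. Between these cones insert

$$\{a\ge0,\ b\ge ma\},\qquad m=-N_k,\ -N_k+1/N_k,\ \dots,\ N_k. \tag{3.2}$$

The integer $N_k$, specified below, depends only on $R,L,\varepsilon,k$ and $w_1,\dots,w_{k+1}$. We obtain a decreasing sequence of polyhedral cones $S_0=\Gamma_1\supset S_1\supset\cdots$.

Fix a nonnegative convex $C^\infty$ function $\vartheta$ on $\mathbb R$ that vanishes exactly on $[0,\infty)$ and has bounded derivatives of every positive order. If $S_i$ is given by finitely many inequalities $\langle x,a_j^*\rangle\ge0$, put $\chi_i(x)=\sum_j\vartheta(\langle x,a_j^*\rangle)$. For sufficiently small $\lambda_j>0$, the functions

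$$\varphi_i=\sum_{j=1}^i\lambda_j\chi_j,\qquad \varphi=\sum_{j=1}^\infty\lambda_j\chi_j$$

belong to $\mathcal F$, and $\varphi_i$ has the set of minimizers $S_i$.

Start the method at $x_0$, and write $y_n^i=\nabla f(x_n(\varphi_i))$. By (1.3) and (2.1), we have $f^*(y_{n'}^i)-f^*(y_n^i)\le\langle z,y_{n'}^i-y_n^i\rangle$ for $n\le n'$ and $z\in S_i$. Since $S_i$ is a cone,

$$f^*(y_{n'}^i)\le f^*(y_n^i),\qquad y_{n'}^i-y_n^i\ge0\ \text{ on }S_i. \tag{3.3}$$

If $S_i\supset\Gamma_k$, then $S_i\supset W_k^\perp$, so every $y_n^i$ lies in the compact set $Q\cap(y_0+W_k)$. On this set, $\nabla f^*$ is a norm-to-weak homeomorphism onto its image. Hence, if $\xi_i\in S_i$ is the weak limit of $\{x_n(\varphi_i)\}$, then $y_n^i\to\eta_i:=\nabla f(\xi_i)$ in norm. In particular, $\eta_i\in y_0+W_k$, $g(\eta_i)\le g(y_0)$, and $\|\xi_i\|\le L$. Put $\xi_0=x_0$, $\eta_0=y_0$, and $n_0=0$.

Take $\delta_i>0$ with $\sum\delta_i\le\min\{1,\varepsilon/(2L)\}$. We choose the weights inductively. Once $\varphi_i$ is fixed, take $n_i>n_{i-1}$ with

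$$\|y_{n_i}^i-\eta_i\|<\delta_i,\qquad |\langle x_{n_i}(\varphi_i)-\xi_i,e\rangle|<\delta_i.$$

By stability and the homeomorphism just mentioned, we can impose positive upper bounds on $\lambda_{i+1},\lambda_{i+2},\ldots$ that ensure

$$\|y_{n_i}^{i+1}-\eta_i\|<\delta_i,\qquad |\langle x_{n_i}(\varphi)-\xi_i,e\rangle|<\delta_i. \tag{3.4}$$

Each weight is subject to only finitely many bounds. The method converges for $\varphi$, so $\{\langle\xi_i,e\rangle\}$ converges.

It remains to bound $g(\eta_i)$ from below. Put $d_i=\eta_i-y_{n_{i-1}}^i$. By (3.3), $d_i\ge0$ on $S_i$. By (3.4), all partial sums of $\sum d_i$ have norm at most $2R+1$. Convexity gives

$$g(\eta_i)-g(\eta_{i-1})\ge\langle\xi_{i-1},d_i\rangle-L\delta_{i-1}. \tag{3.5}$$

Consider the steps from $\Gamma_k$ to $\Gamma_{k+1}$. In each of them, $d_i\equiv\alpha w_k+\beta w_{k+1}$ modulo $W_{k-1}$, with $\beta\ge0$. If $(a,b)$ are the coordinates of $\xi_{i-1}$, then $\langle\xi_{i-1},d_i\rangle=\alpha a+\beta b$. There is a constant $M_k$, depending only on $R,L,w_1,\dots,w_{k+1}$, that bounds $|a|$, $|b|$, $|\alpha|$, and the sum of the numbers $\beta$ over these steps.

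In the first step, $\alpha\ge N_k\beta\ge0$ and $a\ge0$, so $\alpha a+\beta b\ge-M_k^2/N_k$. In the last step, $0\le a\le b/N_k$, which gives the same bound. In every other step, with $S_i$ given by (3.2), we have $\alpha+m\beta\ge0$, $a\ge0$, and $b\ge(m-1/N_k)a$. Hence $\alpha a+\beta b\ge-\beta M_k/N_k$.

The negative parts of these terms therefore add up to at most $3M_k^2/N_k$. Choose $N_k$ so that this is at most $2^{-k-1}\varepsilon$. Summing (3.5) gives $g(\eta_i)\ge g(y_0)-\varepsilon$. Finally, take $z_k=\xi_i$ where $S_i=\Gamma_k$. $\square$

For a null family $u$ in $E^*$, define

$$\tau_u(y)=\lim g(y+u),$$

in analogy with the types of Krivine and Maurey [16]. This function is convex and $L$-Lipschitz, and $\tau_u\ge g$. Suppose that $u$ is nontrivial and $y\in Q$. Proposition 2.1 gives $\tau_{au}(y)>g(y)$ for small $a>0$. By convexity, $a\mapsto\tau_{au}(y)$ increases strictly from $g(y)$ to infinity on $[0,\infty)$.

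**LEMMA 3.2.** *Suppose that there is a stable, convergent, $f$-monotone method. Let $u,v$ be nontrivial null families in $E^*$. If $\tau_u(y)=\tau_v(y)<c_0$ at one point $y$, then $\tau_u=\tau_v$ on $\{\tau_u<c_0\}$.*

*Proof.* Put $c=\tau_u(y)$ and fix $e\in E^*$. We first find a real number $\pi$ such that

$$\tau_u(y+se)\ge c+\pi s,\qquad \tau_v(y+se)\ge c+\pi s\qquad(|s|\le1). \tag{3.6}$$

Let $M$ bound both families. Fix $\theta>1$, and choose $c'$ and $\varepsilon$ with

$$c<c'<\min\{\tau_{\theta u}(y),\tau_{\theta v}(y),c_0\},\qquad 0<\varepsilon<\min\{c'-c,\ c-g(y)\}.$$

We select $w_k$ from $u$ for odd $k$ and from $v$ for even $k$. Write $\tau^k$ for $\tau_u$ or $\tau_v$ accordingly. We require:

- (a) $\tau_{\theta u}>c'$ and $\tau_{\theta v}>c'$ on $y+W_k$;
- (b) $g>c'$ on $y+\theta w_k+W_{k-1}$;
- (c) $|g(y+se+w_k)-\tau^k(y+se)|\le\varepsilon$ for $|s|\le1$.

Condition (a) holds for $k=0$. Suppose it holds for $k-1$, with $k$ odd, say. The limits defining the functions $\tau$ are uniform on compact sets, and $g$ is coercive. Hence (b) and (c) hold for most indices.

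Suppose that (a) failed for most indices. Then one of its two functions, call it $\tau$, would satisfy $\tau(y+\zeta_\alpha+t_\alpha u_\alpha)\le c'$ with $\zeta_\alpha\in W_{k-1}$. Since $\lim\operatorname{dist}(u,W_{k-1})>0$, coercivity would bound $t_\alpha$ and $\zeta_\alpha$. Weak lower semicontinuity would then contradict (a) for $k-1$. So the selection is possible. By (b), $w_k\notin W_{k-1}$.

Put $y_0=y+w_1\in Q$ and $x_0=\nabla f^*(y_0)$. Then $\langle x_0,w_1\rangle\ge g(y_0)-g(y)>0$, so Proposition 3.1 applies. Write $\nabla f(z_k)\equiv y+t_kw_k$ modulo $W_{k-1}$. The convex function $t\mapsto\min_{y+tw_k+W_{k-1}}g$ is below $c'$ at $0$ and at $t_k$, and above $c'$ at $\theta$. Thus $t_k<\theta$.

The vector $z_k\in\Gamma_k$ is a subgradient of $g$ at $\nabla f(z_k)$. Therefore

$$\begin{aligned}g(y+se+w_k)&\ge g(\nabla f(z_k))+s\langle z_k,e\rangle+(1-t_k)\langle z_k,w_k\rangle\\&\ge c-2\varepsilon+s\langle z_k,e\rangle-(\theta-1)LM.\end{aligned}$$

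The numbers $\langle z_k,e\rangle$ have the same limit along odd and even $k$. By (c), we obtain (3.6) up to the error $3\varepsilon+(\theta-1)LM$, with $|\pi|\le L\|e\|$. Letting $\theta\to1$ and $\varepsilon\to0$ proves (3.6).

Now suppose $\tau_u(y+e)<c_0$. Define convex Lipschitz functions

$$U(s,a)=\tau_{au}(y+se),\qquad V(s,b)=\tau_{bv}(y+se).$$

On the open convex set $O=\{a>0,\ U<c_0\}$, the equation $V(s,b)=U(s,a)$ has a unique solution $b=b(s,a)>0$. The slopes of $U$ in $a$ are at least $(U(s,a)-U(s,0))/a>0$, and similarly for $V$. Hence $(s,a)\mapsto(s,b(s,a))$ is locally bi-Lipschitz.

By Rademacher's theorem, for almost every $(s,a)\in O$, the functions $U$ and $b$ are differentiable at $(s,a)$ and $V$ is differentiable at $(s,b(s,a))$. At such a point, (3.6) applied to $au$, $bv$, and $y+se$ gives $\partial_sU=\partial_sV$. The chain rule then gives $\partial_sb=0$. Thus $b$ is constant on horizontal segments in $O$. In particular, $b(1,1)=b(0,1)=1$, which says that $\tau_u(y+e)=\tau_v(y+e)$. $\square$

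We call $\Phi:X\to[0,\infty)$ *almost additive* if it is even, convex, and bounded on bounded sets, has the strong minimum $0$ at the origin, and satisfies, for some $\kappa\ge1$,

$$\lim\Phi(u/\kappa)\le\lim\Phi(x+u)-\Phi(x)\le\lim\Phi(\kappa u) \tag{3.7}$$

for all $x\in B$ and all null families $u$ in $B$.

**PROPOSITION 3.3.** *If $E$ has a stable, convergent, $f$-monotone method for some kernel $f$, then $E^*$ carries an almost additive function. Every separable reflexive space $X$ with property (M) also carries one.*

*Proof.* For the first assertion, choose a nontrivial null family $w$ in the unit ball of $E^*$ such that $G=\tau_w$ satisfies $G(0)<c_0$. Since $G$ is coercive, $G^*$ is finite near zero. By Proposition 2.1, there are arbitrarily small $x_*\in E$ for which $G-\langle x_*,\cdot\rangle$ has a strong minimum, at $y_*$ say. These minimizers are bounded, so we may arrange $G(y_*)<c_0$. Choose $r,\gamma>0$ such that

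$$G(y_*)+2Lr<c_0,\qquad G-g\ge\gamma\ \text{ on }y_*+rB.$$

Let $u$ be a null family in $rB$. The function $\tau_{u\oplus w}=\lim G(\cdot+u)$ is at least $G$ and is less than $c_0$ on $y_*+rB$. At $y_*$ it equals $\tau_{tw}(y_*)$ for some $t\ge1$. By Lemma 3.2, it equals $\tau_{tw}$ on that whole ball. Convexity in $t$ now gives

$$\gamma(t-1)\le\lim G(y+u)-G(y)\le L(t-1)\qquad(y\in y_*+rB),$$

where $t$ does not depend on $y$. Consequently,

$$\Phi_1(y)=G(y_*+ry)-G(y_*)-r\langle x_*,y\rangle$$

satisfies (3.7) with $\kappa=\max\{1,L/\gamma\}$. The function $\Phi_1(y)+\Phi_1(-y)$ is almost additive.

For the second assertion, Proposition 2.1 provides $e\in X$ of norm $2$ that is strongly exposed in $2B$ by a norm-one functional $e^*$. Then

$$\Phi(x)=\|e+x\|+\|e-x\|-4+|\langle x,e^*\rangle|$$

has the strong minimum $0$ at zero. Fix a null family $u$. By (M), the number $\Delta(r,t)=\lim\|x+tu\|-r$ is the same for all $x$ of norm $r$. The function $\Delta$ is nonnegative and positively homogeneous, and it is even and convex in $t$. For $1\le r\le3$, it follows that

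$$\Delta(2,1/2)\le\Delta(r,1)=\tfrac r2\Delta(2,2/r)\le\Delta(2,2).$$

Applying this to $r=\|e\pm x\|$ gives (3.7) with $\kappa=2$. $\square$

Next we describe the spaces that carry almost additive functions. Given $1<p\le2\le q<\infty$, put

$$\psi(t)=\int_0^t\min\{s^{p-1},s^{q-1}\}\,ds.$$

Then $\psi(t^{1/p})$ is convex, $\psi(t^{1/q})$ is concave, and

$$\psi(t)\le\min\{t^p,t^q\},\qquad \lambda^p\psi(t)\le\psi(\lambda t)\le\lambda^q\psi(t)\quad(\lambda\ge1). \tag{3.8}$$

Let $Z_i$ be finite-dimensional smooth and strictly convex spaces, and let $\omega_i>0$. A *model space* $Z$ consists of the sequences $z=(z_i)$, $z_i\in Z_i$, for which

$$\rho(z)=\sum_i\omega_i\psi(\|z_i\|)<\infty,$$

with unit ball $\{\rho\le1\}$. It is *uniform* if the $Z_i$ have common moduli of uniform convexity and uniform smoothness. By (3.8), finitely supported vectors are dense in $Z$, and $\rho(z)$ lies between $\|z\|^p$ and $\|z\|^q$.

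**PROPOSITION 3.4.** *A separable reflexive space $X$ with an almost additive function $\Phi$ embeds isomorphically in a model space. If $X$ is superreflexive, the model space can be chosen uniform.*

*Proof.* Multiply $\Phi$ by a constant so that $\Phi(x)\ge2$ when $\|x\|\ge1/2$. Below, $K$ denotes varying constants that depend only on $X$ and $\Phi$. For $j\ge0$, let $|\cdot|_j$ be the equivalent norm with unit ball $\{\Phi\le2^{-j}\}$.

Fix a Markushevich basis $(e_i,e_i^*)$ of $X$. Put $P_mx=\sum_{i\le m}\langle x,e_i^*\rangle e_i$ and $Y_m=\ker P_m$. By reflexivity, every bounded sequence with $u_m\in Y_m$ is weakly null.

*Step 1: comparison of the norms.* For a null family $u$, let $u^{(N)}=u\oplus\cdots\oplus u$ have $N$ summands, and put $\sigma_N=\lim\|u^{(N)}\|$. This sequence is nondecreasing and subadditive. We claim that

$$K^{-1}\lim|u|_j\le\sigma_{2^j}\le K\lim|u|_j. \tag{3.9}$$

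If $\sigma_{2^j}<1$, repeated use of (3.7) gives $2^j\lim\Phi(u/\kappa)\le\sup_B\Phi$, so $\lim|u|_j\le K$. If $\lim|u|_j<1/\kappa$, induction with (3.7) gives $\lim\Phi(u^{(N)})\le N2^{-j}$ and $\sigma_N\le1/2$ for $N\le2^j$. Homogeneity proves (3.9).

The sets $\{\Phi\le2^{-j}\}$ shrink to zero. Also, $\Phi$ is Fréchet differentiable at some point of $B$, so (3.7) gives $\lim\Phi(tu)=o(t)$ as $t\downarrow0$, uniformly over null families in $B$. Thus, uniformly over null families of unit vectors,

$$\lim|u|_j\to\infty,\qquad 2^{-j}\lim|u|_j\to0\qquad(j\to\infty).$$

By (3.9), there is an integer $\mu\ge2$ such that $2\sigma_1\le\sigma_{2^\mu}\le2^{\mu-1}\sigma_1$ for every null family. Apply this to the families $u^{(2^j)}$, iterate, and use (3.9). We obtain

$$K^{-1}2^{(j-i)/\mu}|x|_i\le|x|_j\le K2^{(j-i)(1-1/\mu)}|x|_i\qquad(0\le i\le j) \tag{3.10}$$

in the limit along every null family. After doubling $K$, (3.10) holds for all $x\in X_j:=Y_{m(j)}$ if $m(j)$ is large enough, since otherwise normalized counterexamples would form a weakly null sequence. We take $m(j)$ increasing.

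Fix $q>\mu$ and $1<p<\mu/(\mu-1)$, and put $\Psi_k(x)=\sum_{j=0}^k2^{-j}\psi(|x|_j)$. For $x\in X_k$ with $\Phi(x)\le1$, we have

$$\Psi_k(x)\le K(\Phi(x)+2^{-k}),\qquad \Phi(x)\le K\Psi_k(x)+2^{-k}. \tag{3.11}$$

Indeed, let $i\le k$ be largest with $\Phi(x)\le2^{-i}$. Use (3.10), with $\psi(t)\le t^q$ for $j\le i$ and $\psi(t)\le t^p$ for $j>i$. Summing two geometric series gives $\Psi_k(x)\le K2^{-i}$, and $2^{-i}\le2\Phi(x)+2^{-k}$. If $i<k$, then $|x|_{i+1}>1$, so $\Psi_k(x)\ge2^{-i-1}\psi(1)$. This proves (3.11).

*Step 2: improvement of the norms.* Let $Y$ be the $\ell^2$-sum of the spaces $(X_j,|\cdot|_j)$. It is separable and reflexive. Suppose that $X$ is superreflexive. We show that $Y$ is superreflexive too, provided the $m(j)$ are large enough.

For fixed $j$ and large $m$, every subspace of $(Y_m,|\cdot|_j)$ of dimension at most $j$ is $2K^2$-isomorphic to a subspace of $X$, with $K$ as in (3.9). Otherwise, take counterexamples of one dimension $d$ along a sequence $m\to\infty$, with Auerbach bases $u_m^1,\dots,u_m^d$. Apply (3.9) to $u_m(a)=\sum_la_lu_m^l$, where $a\in\mathbb R^d$. Both limits are uniform for bounded $a$, and $|u_m(a)|_j\ge\max_l|a_l|$. Thus, for suitable indices,

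$$u_m(a)\mapsto u_{m_1}(a)+\cdots+u_{m_{2^j}}(a)$$

is a $2K^2$-isomorphism into $X$, a contradiction.

Enlarge the $m(j)$ accordingly. Given $\varepsilon>0$, Proposition 2.3 yields $n$ such that $\gamma_n(X_j,|\cdot|_j)\le\varepsilon$ for all $j\ge2^n$. Replacing $n$ by a large multiple also covers the finitely many remaining $j$. Summing (2.3) over $j$ gives $\gamma_n(Y)\le\varepsilon$. Hence $Y$ is superreflexive.

Renorm $Y$ to be smooth and strictly convex, and uniformly so in the superreflexive case. Restriction gives norms $|\cdot|_j'$ on $X_j$ that are $K$-equivalent to $|\cdot|_j$.

*Step 3: blocking.* Choose $m_1<m_2<\cdots$ such that $Y_{m_l}\subset X_l$ and, for $a\in P_{m_l}X$ and $b\in Y_{m_{l+1}}$,

$$|a|_j\le2|a+b|_j\qquad(0\le j\le l), \tag{3.12}$$

$$\Phi(b/\kappa)-2^{-l}\le\Phi(a+b)-\Phi(a)\le\Phi(\kappa b)+2^{-l}\qquad(a,b\in B). \tag{3.13}$$

This is possible by compactness in $P_{m_l}X$, weak lower semicontinuity, and (3.7).

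Say that $x$ has a *gap at $l$* if $\langle x,e_i^*\rangle=0$ for $m_l<i\le m_{l+1}$. The distance to the subspace of such vectors is a weakly continuous seminorm, and it tends to zero pointwise as $l\to\infty$. By weak compactness of $B$, we can choose $3\le l_1<l_2<\cdots$ with the following property, where $n_k=m_{l_k}$. For every $x$ and $k$, there is $r\in Y_{n_k}$ such that $\|r\|\le2^{-k}\|x\|$ and $x-r$ has a gap in $[l_k,l_{k+1})$. To ensure $r\in Y_{n_k}$, start with a smaller correction and apply $I-P_{n_k}$.

Fix $k_0\ge3$ and let $X^0=Y_{n_{k_0}}$. Call $x\in X^0$ *split* if, for every $k$, it has a gap at some $c_k\in[l_k,l_{k+1})$. This is automatic for $k<k_0$. Successive corrections preserve the earlier gaps. Hence every $x\in X^0$ is within $\theta\|x\|$ of a split vector, where

$$\theta=\prod_{k\ge k_0}(1+2^{-k})-1.$$

For a split vector $x$, put

$$s_k=P_{m_{c_k}}x,\qquad x_k=s_k-s_{k-1},\qquad v_k=x_{k-1}+x_k+x_{k+1}.$$

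Then $s_k=0$ for $k<k_0$. By (3.12), $\|s_k\|\le K\|x\|$, and so $s_k\rightharpoonup x$. Since $l_{k-2}\ge k$, we have $x_k,v_k\in X_k$ for $k\ge k_0$.

*Step 4: the embedding.* For $k\ge k_0$, $0\le j\le k$, and $x\in X^0$, define

$$\pi_{k,j}(x)=\inf\{|u|_j':u\in X_k,\ \langle u-x,e_i^*\rangle=0\text{ for }n_{k-1}<i\le n_{k+1}\}.$$

This is the norm of a linear image of $x$ in a finite-dimensional quotient $Z_{k,j}$ of $(X_k,|\cdot|_j')$. These quotients are smooth and strictly convex, with common moduli in the superreflexive case. Put

$$h(x)=\sum_{k\ge k_0}\sum_{j=0}^k2^{-j}\psi(\pi_{k,j}(x)).$$

Let $x$ be split. The vector $v_k$ is admissible in the infimum. Every admissible $u$ has gaps at $c_{k-1}$ and $c_k$, so (3.12) gives $|x_k|_j\le4|u|_j$. Consequently,

$$K^{-1}\sum_{k\ge k_0}\Psi_k(x_k)\le h(x)\le K\sum_{k\ge k_0}\Psi_k(v_k). \tag{3.14}$$

If $\|x\|$ is small enough, then $\Phi(v_k)\le1$, and (3.13) gives

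$$\Phi(3x_k)\le\Phi(3\kappa s_k)-\Phi(3\kappa s_{k-1})+2^{-k}.$$

Thus $\sum\Phi(v_k)\le\sum\Phi(3x_k)\le K$. By (3.11) and (3.14), $h(x)\le K$.

Conversely, if $h(x)$ is small enough, then (3.14) gives $|x_k|_0\le1$, and (3.11) gives $\sum\Phi(x_k)\le1/2$. Induction with (3.13) yields $\Phi(s_k/\kappa)\le1$ and $\|s_k\|\le\kappa$. Hence $\|x\|\le\kappa$.

Let $\|\cdot\|_h$ be the Minkowski functional of $\{h\le1\}$. It is subadditive and lower semicontinuous. We have shown that $K^{-1}\|x\|\le\|x\|_h\le K\|x\|$ for split vectors, with $K$ independent of $k_0$. If $\theta\le1/2$, every $x\in X^0$ is a series of split vectors whose norms add up to at most $3\|x\|$. Therefore $\|x\|_h\le3K\|x\|$ on $X^0$. Approximating once more gives

$$\|x\|_h\ge\big(K^{-1}(1-\theta)-3K\theta\big)\|x\|.$$

For large $k_0$, the coefficient is positive. So $X^0$ embeds in the model space with coordinates $Z_{k,j}$ and weights $2^{-j}$. One additional Euclidean coordinate space accommodates $P_{n_{k_0}}X$. $\square$

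Two more lemmas are needed for the convergence theorems.

**LEMMA 3.5.** *Let $Z$ be a model space.*

1. *The restriction of $\rho$ to a reflexive subspace is a kernel with weakly sequentially continuous gradient.*
2. *The space $Z$ has an equivalent norm with (M).*
3. *If $Z$ is uniform, it has an equivalent uniformly convex and uniformly smooth norm with (L).*

*Proof.* (1) The function $\rho$ is strictly convex and bounded on bounded sets, and $\rho(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Its Lipschitz constant on $rB$ is $O(r^{p-1})$ as $r\to0$. Near any given point, $\rho$ is therefore the sum of a differentiable finite head and a tail with arbitrarily small Lipschitz constant. This proves Fréchet differentiability. On a reflexive subspace the gradient is onto, by the growth of $\rho$.

For finitely supported $d$, the function $z\mapsto\langle d,\nabla\rho(z)\rangle$ depends continuously on finitely many coordinates. Such $d$ are dense, and $\nabla\rho$ is bounded on bounded sets. Weak sequential continuity follows.

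(2) Let $\nu_i$ be the norm on $\mathbb R^2$ with unit ball $\{(r,t):r^2+\omega_i\psi(|t|)\le1\}$. Note that $\nu_i(r,0)=|r|$. For $z$ supported in $\{1,\dots,n\}$, define

$$s_0=0,\qquad s_i=\nu_i(s_{i-1},\|z_i\|),\qquad \|z\|_M=s_n.$$

Define $\|z\|_L$ in the same way, reading the coordinates in decreasing order.

Suppose $s_n=1$. Whenever $s_i>0$, we have $\omega_i\psi(\|z_i\|/s_i)=1-(s_{i-1}/s_i)^2$. For $0\le t\le1$, the quotient $(1-t^r)/r$ is nonincreasing in $r>0$. Together with (3.8), this gives

$$\tfrac2q(s_i^q-s_{i-1}^q)\le\omega_i\psi(\|z_i\|)\le\tfrac2p(s_i^p-s_{i-1}^p).$$

Hence $2/q\le\rho(z)\le2/p$. The order of the coordinates plays no role here, so both formulas extend to equivalent norms on $Z$.

If the support of $x$ precedes that of $u$, then $\|x+u\|_M$ depends on $x$ only through $\|x\|_M$, and $\|x+u\|_L$ depends on $u$ only through $\|u\|_L$. Each coordinate of a weakly null sequence tends to zero. By approximation, the first norm has (M) and the second has (L).

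(3) On the positive quadrant, the homogeneous function $\nu_i(a^{1/p},b^{1/p})^p$ has the convex sublevel set $\{a^{2/p}+\omega_i\psi(b^{1/p})\le1\}$, so it is convex. Similarly, $\nu_i(a^{1/q},b^{1/q})^q$ has a convex superlevel set, so it is concave. Both functions are nondecreasing in each variable, so these properties survive composition. The scalar lattice norm underlying $\|\cdot\|_L$ is therefore $p$-convex and $q$-concave with constants one. Apply Proposition 2.4. $\square$

**LEMMA 3.6.** *Let $f$ be a kernel, and fix $r_n>0$ and $\alpha_n\in[0,1]$. With $J_r$ the resolvent of $\nabla\varphi$, the iteration*

$$\nabla f(x_{n+1})=\alpha_n\nabla f(x_n)+(1-\alpha_n)\nabla f(J_{r_n}x_n)$$

*is a stable $f$-monotone method.*

*Proof.* For $y\in\Omega$, the function $H=f-\langle\cdot,y\rangle+r\varphi$ is strictly convex. It is bounded below by $\delta\|\cdot\|-K$ for some $\delta,K>0$, because $f^*$ is bounded near $y$. Its unique minimizer $\xi$ satisfies $\nabla f(\xi)=y-r\nabla\varphi(\xi)$. Since $\Omega$ is convex, the iteration is well defined. Monotonicity follows from (2.2) and the convexity of $f^*$.

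Let $y_j\to y$ and $\varphi_j\to\varphi$, with corresponding minimizers $\xi_j$. Then $\|\nabla H(\xi_j)\|\to0$, and

$$H(\xi_j)\le H(\xi)+\|\nabla H(\xi_j)\|\,\|\xi_j-\xi\|.$$

So $\{\xi_j\}$ is bounded, and $D_f(\xi_j,\xi)+rD_\varphi(\xi_j,\xi)=H(\xi_j)-H(\xi)\to0$. Since $\varphi$ is convex with $1$-Lipschitz gradient, $\|\nabla\varphi(\xi_j)-\nabla\varphi(\xi)\|^2\le2D_\varphi(\xi_j,\xi)$. Thus $\nabla f(\xi_j)\to\nabla f(\xi)$. By induction, $\varphi\mapsto\nabla f(x_n(\varphi))$ is norm continuous, which implies stability. $\square$

We are ready for the main theorem.

**THEOREM 3.7.** *For an infinite-dimensional separable reflexive real Banach space $E$, the following are equivalent.*

1. *For some kernel $f$ on $E$, there is a stable, convergent, $f$-monotone method.*
2. *For some kernel $f$ on $E$, the sequence $x_{n+1}=J_{r_n}x_n$ is well defined and converges weakly to a zero of $A$, whenever $A$ is maximal monotone, $A^{-1}0\ne\emptyset$, $x_0\in E$, and $\inf r_n>0$.*
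3. *The space $E$ has an equivalent norm with property (M).*
4. *The space $E$ is isomorphic to a subspace of a model space.*

*Proof.* Lemma 3.6 gives (2)$\Rightarrow$(1). If (1) holds, then Propositions 3.3 and 3.4 embed $E^*$ in a model space. Lemma 3.5 gives an equivalent norm with (M) on $E^*$, and Proposition 2.2 gives (3). Propositions 3.3 and 3.4 also give (3)$\Rightarrow$(4).

Assume (4), and let $f=\rho|_E$. The operator $\nabla f+rA$ is maximal monotone [22], strictly monotone, and coercive, so the resolvents are everywhere defined. Put

$$a_n=\big(\nabla f(x_{n-1})-\nabla f(x_n)\big)/r_{n-1}\in Ax_n.$$

For $z\in A^{-1}0$, identity (2.2) reads

$$D(z,x_{n-1})-D(z,x_n)=D(x_n,x_{n-1})+r_{n-1}\langle x_n-z,a_n\rangle.$$

Both terms on the right are nonnegative. Thus $\{D(z,x_n)\}$ converges, and both terms tend to zero. By (2.1) and the power bounds on $\rho$, the sequences $\{\nabla f(x_n)\}$ and $\{x_n\}$ are bounded.

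Suppose $x_{n_j}\rightharpoonup\xi$. Passing to a subsequence, let $x_{n_j-1}\rightharpoonup\xi'$. The distance $D$ is a sum of Bregman distances of strictly convex functions on the finite-dimensional spaces $Z_i$. So $D(x_n,x_{n-1})\to0$ forces $\xi=\xi'$ in every coordinate. Lemma 3.5 then gives $a_{n_j}\rightharpoonup0$, and hence $\langle x_{n_j},a_{n_j}\rangle\to0$. For $v^*\in Av$,

$$0\le\langle x_{n_j}-v,a_{n_j}-v^*\rangle\longrightarrow\langle\xi-v,-v^*\rangle.$$

Maximality yields $0\in A\xi$.

If $\xi$ and $\zeta$ are weak cluster points, then $\{D(\xi,x_n)-D(\zeta,x_n)\}$ converges. Therefore $\{\langle\xi-\zeta,\nabla f(x_n)\rangle\}$ converges, and $\langle\xi-\zeta,\nabla f(\xi)-\nabla f(\zeta)\rangle=0$. Strict convexity gives $\xi=\zeta$. $\square$

Neither monotonicity nor stability can be omitted from (1). In $L^p[0,1]$, which fails (3) when $p\ne2$ (see Section 4), the anchored proximal iteration of Kohsaka and Takahashi [15] converges in norm, and it is stable by the proof of Lemma 3.6. The rule $x_n=\Pi_{\operatorname{argmin}\varphi}x_0$ for $n\ge1$ is monotone and convergent.

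We now return to (1.2). In a superreflexive space, changing the norm achieves convergence whenever any kernel and any stable monotone method can.

**THEOREM 3.8.** *Let $E$ be infinite-dimensional, separable, and superreflexive. The conditions of Theorem 3.7 hold if and only if $E$ has an equivalent uniformly convex and uniformly smooth norm with the following property: for every nonempty closed convex set $C$ and every relatively nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$, each sequence (1.2) converges weakly to a fixed point. Here $J$, $\Pi_C$, and relative nonexpansiveness refer to the new norm.*

*Proof.* Suppose that such a norm exists. Resolvents are relatively nonexpansive [18, Section 4]. Taking $C=E$, $T=J_1$, and $\alpha_n=1/2$, we obtain condition (1) from Lemma 3.6.

Conversely, assume (3). By Propositions 3.3 and 3.4 and Lemma 3.5, $E$ has an equivalent uniformly convex and uniformly smooth norm with (L). Put $f=\frac12\|\cdot\|^2$ and

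$$H(x,t)=\lim_{n\to\infty}f(x+tw_n),$$

where $\{w_n\}$ is weakly null and normalized. By (L), the limit exists and does not depend on $\{w_n\}$. Uniform convexity makes $H$ strictly convex on $E\times\mathbb R$. Uniform continuity of $J$ on bounded sets makes $H$ differentiable and allows differentiation under the limit. Let $\ell_{\xi,t}$ be its tangent affine function at $(\xi,t)$.

Let $\{x_n\}$ satisfy (1.2). If $x_{n_j}\rightharpoonup\xi$ and $\|x_{n_j}-\xi\|\to t$, then $x_{n_j}=\xi+tw_j+o(1)$ for some normalized weakly null $\{w_j\}$. Hence

$$\lim_jD(z,x_{n_j})=f(z)-\ell_{\xi,t}(z,0)\qquad(z\in E).$$

Suppose that another subsequence gives $(\xi',t')$ with $\xi'\ne\xi$. By Proposition 2.5, the affine function $\ell=\ell_{\xi,t}-\ell_{\xi',t'}$ vanishes at $(\xi,0)$ and at $(\xi',0)$. Let $\beta$ be its slope in the last variable. Strict convexity gives

$$\beta t=\ell(\xi,t)>0>\ell(\xi',t')=\beta t'.$$

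This is impossible, since $t,t'\ge0$. So $\{x_n\}$ has only one weak cluster point, and it lies in $F(T)$. $\square$

## 4. Applications

We apply Theorems 3.7 and 3.8 to some classical spaces, beginning with those in which convergence cannot be obtained.

**THEOREM 4.1.** *Let $E$ be separable and reflexive. Suppose that $E$ contains an isomorphic copy of $\ell^a(\ell^b)$ with $1<a,b<\infty$ and $a\ne b$, or that $E$ is a nonatomic Banach lattice that is not lattice isomorphic to $L^2[0,1]$.*

1. *For every kernel $f$ and every stable $f$-monotone method, there are $\varphi\in\mathcal F$ and $x_0\in E$ for which the iterates do not converge weakly to a minimizer.*
2. *For every equivalent uniformly convex and uniformly smooth norm, every $r>0$, and every $\{\alpha_n\}$ as in (1.2), there are $\varphi\in\mathcal F$ and $x_0\in E$ for which (1.2), with $C=E$ and $T$ the resolvent $J_r$ of $\nabla\varphi$, has at least two weak cluster points.*

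*Proof.* In the lattice case, Kalton [11] proved that $E$ has no equivalent norm with (M).

For the other case, suppose that $\ell^a(\ell^b)$ embeds in a model space. There, $\lim\rho(x+u)=\rho(x)+\lim\rho(u)$ for all null families $u$. Let $u_j$ be the unit vector basis of the $j$th copy of $\ell^b$, regarded as a null family. Adding $N$ copies of $N^{-1/b}u_j$ shows that $N\lim\rho(N^{-1/b}u_j)$ lies between positive constants independent of $N$ and $j$. The same is then true of

$$\lim\rho\big(N^{-1/b}(u_1\oplus\cdots\oplus u_N)\big).$$

But these vectors have norm $N^{1/a-1/b}$ in $\ell^a(\ell^b)$, a contradiction as $N\to\infty$.

Theorem 3.7 now gives (1). Lemma 3.6 and Proposition 2.5 give (2). $\square$

For $1<p<\infty$ and $p\ne2$, this covers $L^p[0,1]$, the Sobolev spaces $W^{k,p}(\mathbb R^d)$, and the Schatten class $S_p$, since each contains $\ell^p(\ell^2)$. For subspaces of $L^p$ with $p>2$, the criterion becomes explicit.

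**THEOREM 4.2.** *Let $2<p<\infty$. An infinite-dimensional closed subspace $E$ of $L^p[0,1]$ satisfies the conditions of Theorems 3.7 and 3.8 if and only if it embeds isomorphically in $\ell^p\oplus\ell^2$.*

*Proof.* The modular sequence space $\ell^p\oplus\ell^2$ can be renormed to have (M) [11]. If $E$ does not embed in it, then $E$ contains $\ell^p(\ell^2)$ by [8, Theorem B], and Theorem 4.1 applies. $\square$

Our last application concerns convex feasibility. Its hypothesis holds for reflexive Orlicz sequence spaces and for $\ell^a\oplus\ell^b$ with $1<a,b<\infty$ [11], for the Kalton–Peck space $Z_2$ [1], and for their infinite-dimensional closed subspaces.

**THEOREM 4.3.** *Let $E$ be an infinite-dimensional separable superreflexive space that can be renormed to have (M), and give it the norm of Theorem 3.8. Let $C_1,\dots,C_m$ be closed convex sets with a common point, and let $\{\alpha_n\}$ be as in (1.2). For every $x_0\in E$, the sequence*

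$$x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J\Pi_{C_m}\cdots\Pi_{C_1}x_n\big)$$

*converges weakly to a point of $\bigcap_{i=1}^mC_i$.*

*Proof.* The product of the projections is relatively nonexpansive with fixed point set $\bigcap_iC_i$; see [18, Lemma 4.3 and the proof of Theorem 4.4]. Apply Theorem 3.8. $\square$
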